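\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}[1]{\mathbf{1}_{\{#1\}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Early Exit with Reject Option under a Hard Budget:\\
A Minimax Optimal Oracle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An early-exit network saves computation by answering at an intermediate head when a
confidence score is high enough. We study how to choose the exit thresholds from $n$ labeled
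examples when a batch of $T$ instances must be classified within a budget that may never be
exceeded. The oracle inequality stated for the EERO method of Valade, Hebiri and Gay has the
best affordable single head as its benchmark. We prove an oracle inequality against the best
mixture of threshold rules that meets the budget on average. A matching lower bound shows
that the remainder is minimax optimal, up to a universal constant, for every number of
heads, cost sequence, budget, $n$ and $T$. For $M$ equally spaced heads and a budget of $b$
additional heads per instance, with $1\le b\le\min\{n,(M-1)/2\}$, the rate is
$\sqrt{(b/n)\log(e\min\{M,n\}/b)}+T^{-1/2}$. The procedure places a logarithmic barrier on
the unspent budget, which forces the cost of the selected rule to have light tails.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many inputs can be classified correctly long before the last layer of a deep network.
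Early-exit architectures exploit this by attaching classifiers, called heads, to
intermediate layers \citep{teerapittayanon}. Each head either answers or rejects the
instance and passes it on. In budgeted batch classification \citep{huang}, a batch of $T$
instances shares a budget $T\bar B$, so computation saved on one instance can be spent on
another.

The EERO method of \citet{valade} sets the exit rates of heads $g^1,\dots,g^M$, with costs
$B^1<\dots<B^M$, by exponential weights with prior $\pi^\ell\propto1/B^\ell$ and temperature
$\beta$. It then converts these rates into thresholds. Its main theorem states that
\begin{equation}
\label{eq:source}
R(\hat g^{\rm EERO})\le\min_{\ell:\,B^\ell\le\bar B}
\big\{R(g^\ell)+\beta\log(1/\pi^\ell)\big\},
\end{equation}
where $R$ is the misclassification risk. This benchmark treats all instances alike and never
uses a head that costs more than $\bar B$. It therefore misses the gain for which early exit
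is designed. The inequality also has no term for the sampling error or for enforcing the
budget on the actual batch, and it can fail as stated (Remark~\ref{rem:counter}).

The natural benchmark is the best choice of all the thresholds. The difficulty is that a good
rule may send a few instances to very expensive heads. Its mean cost is then hard to
estimate, and its cost on a batch fluctuates widely. An analysis based on the range of the
cost loses a factor $(B^M-B^1)/(\bar B-B^1)$, which can be arbitrarily large.

\paragraph{Contributions}
(i) We give a procedure that never exceeds the budget and competes with every mixture of
threshold rules that is feasible on average (Theorem~\ref{thm:upper}). Its remainder is of
order $\rho_n+\kappa_T$, two explicit quantities defined in \eqref{eq:rho} and
\eqref{eq:kappa}. They tend to zero at least as fast as $\sqrt{M/n}$ and $T^{-1/2}$, whatever
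the costs. (ii) We prove that no procedure has a remainder of smaller order, for any cost
sequence and any budget (Theorem~\ref{thm:lower}). (iii) We show that a single procedure
satisfies both this inequality and a valid form of \eqref{eq:source}
(Corollary~\ref{cor:prior}).

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:method} presents the
framework, the procedure and the results, and Section~\ref{sec:comparison} evaluates the rate
on examples. All proofs are in Appendix~\ref{app:proofs}.

\section{Related work}
\label{sec:related}

Classification with a reject option goes back to \citet{chow}. Rules with a prescribed
rejection rate were analyzed by \citet{denis}, and \citet{valade} use one such rule at each
head. Aggregation against the best of finitely many classifiers is well understood
\citep{lecue}. For a known distribution, optimality conditions for cascades under an expected
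budget are given by \citet{dekoninck} and \citet{bouchard}.

Generalization bounds based on VC dimension are known for multi-stage reject classifiers
\citep{trapeznikov} and for stopping policies \citep{goel}. The closest guarantee we know is
that of \citet{valkanas}. They select thresholds on a grid with $Q$ points per stage, subject
to a bound on the probability that one query exceeds a given cost, and obtain an excess loss
of order $\sqrt{M\log Q/n}$. \citet{guo} state generalization bounds for early-exit networks
in terms of the mean and the entropy of the exit depth, so the idea that limited depth
reduces complexity is already present there. \citet{jazbec} and \citet{pona} calibrate
thresholds to certify a risk or a delegation rate. To our knowledge, none of these works
determines the optimal excess risk under a hard batch budget.

Our tools have classical origins. The duality gap of the logarithmic barrier is standard
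\citep{boyd}, and barriers have been used to maintain feasibility under noise
\citep{usmanova}. Optimality of a policy is known to control a variance in other decision
problems \citep{arlotto}. The passage from mean residual life to moments comes from
reliability theory \citep{barlow}. Hard budgets are compared with their expected-value
relaxations in revenue management \citep{gallego}, in stochastic knapsack with cancellation
\citep{gupta}, and in bandits with knapsacks \citep{badanidiyuru}. Our chaining argument uses
brackets as in \citet{ossiander}. Its resolution depends on the rule, as in the treatment of
ellipsoids by \citet{talagrand}. The lower bound in $n$ uses Assouad's method
\citep{tsybakov}.

\section{Method}
\label{sec:method}

We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$, and $x\asymp y$ if
$x\lesssim y\lesssim x$.

\subsection{Statistical framework -- budgeted batch classification}

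Let $(X,Y)$ have distribution $P$ on $\mathcal X\times[K]$, with $K\ge2$. We are given
$M\ge2$ trained heads $g^\ell:\mathcal X\to[K]$ and scores $s^\ell:\mathcal X\to\mathbb R$.
Our only distributional assumption is that each $s^\ell(X)$ has no atoms. As in
\citet{valade}, this can be arranged by adding a small independent noise, regarded as part of
$X$. We observe an i.i.d.\ sample $\mathcal D_n$ of size $n$ from $P$, with empirical
distribution $P_n$.

Computing heads $1,\dots,\ell$ on one instance costs $B^\ell$, where $0<B^1<\dots<B^M$. The
budget per instance is $\bar B>B^1$. Since the first head is always computed, we put
\[
c_\ell=B^\ell-B^1,\qquad b=\bar B-B^1,\qquad
q_\ell=\min\{1,b/c_\ell\}\quad(\ell\ge2),\qquad q=q_2 .
\]
A \emph{threshold rule} is a map $\tau(x)=\min\{\ell:s^\ell(x)\ge t_\ell\}$ with
$t_1,\dots,t_{M-1}\in[-\infty,\infty]$ and $t_M=-\infty$. Its \emph{truncation}
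$\min\{\tau,\ell\}$ is the threshold rule obtained by setting $t_j=-\infty$ for $j\ge\ell$. A
\emph{mixture} $\mu$ is a finitely supported distribution on threshold rules. With
$\tau\sim\mu$ independent of $(X,Y)$, define
\[
R(\mu)=\PP\big(g^{\tau(X)}(X)\ne Y\big),\qquad
\Gamma(\mu)=\EE\,c_{\tau(X)},\qquad
S_\ell(\mu)=\PP(\tau(X)\ge\ell),
\]
and $G(\mu)=R(\mu)-R(g^1)$. A hat on any of these quantities means that $P$ is replaced by
$P_n$.

\begin{definition}
The \emph{oracle risk} is $R^*=\inf\{R(\mu):\Gamma(\mu)\le b\}$.
\end{definition}

The infimum covers every affordable head. It also covers every rule that EERO can output, for
any prior and temperature, provided that the rule meets the budget on average. We hold our own
procedure to a stricter constraint.

\begin{definition}
Let $(X_i,Y_i)_{i\le T}$ be a fresh i.i.d.\ sample from $P$. A procedure $\cA$ chooses exits
$\ell_1,\dots,\ell_T$ using $\mathcal D_n$, the features $X_1,\dots,X_T$ and independent
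randomness. It is \emph{admissible} if $\sum_iB^{\ell_i}\le T\bar B$ always holds. Its risk is
\[
\cR(\cA)=\frac1T\sum_{i=1}^T\PP\big(g^{\ell_i}(X_i)\ne Y_i\mid\mathcal D_n\big).
\]
\end{definition}

This definition lets a procedure inspect all scores for free, which only strengthens the lower
bound. On the batch, our procedure reads only the scores it has paid for.

By Markov's inequality, $\Gamma(\mu)\le b$ implies $S_\ell(\mu)\le q_\ell$. The optimal
remainder depends on the costs only through these numbers. It is the sum of
\begin{align}
\rho_n&=\min\Big\{\rho>0:\ \sum_{\ell=2}^Mq_\ell\one{q_\ell>\rho}\le n\rho^2\Big\},
\label{eq:rho}\\
\kappa_T&=\max_{\ell:\,q_\ell<1}\ \min\Big\{q_\ell,\
\sqrt{\frac{q_\ell(1-q_\ell)}{T}}+\frac1T\Big\},
\label{eq:kappa}
\end{align}
with $\kappa_T=0$ if every head is affordable. The minimum in \eqref{eq:rho} exists because
the sum is nonincreasing and right-continuous in $\rho$, and positive near $0$.

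\begin{remark}
\label{rem:counter}
The proof of \eqref{eq:source} identifies the risk of a threshold rule with the average of
the risks of the heads, weighted by the exit rates. This ignores the dependence between
scores and errors. Take $B^1=1$, $B^2=\bar B=2$, $X$ uniform on $[0,1]$ and $s^1$ strictly
increasing. Let head $1$ err exactly when $X>1/2$ and head $2$ exactly when $X\le1/2$. Both
risks are $1/2$, so the exit rates of EERO converge to $\pi=(2/3,1/3)$ as the samples grow. In
the limit, head $1$ answers on $(1/3,1]$ and the risk is $1/2+1/3$. This exceeds the bound
$1/2+\beta\log(3/2)$ for all $0<\beta\le0.8$. We do not use \eqref{eq:source} below.
\end{remark}

\subsection{Data-driven procedure}

The procedure has one parameter $\beta>0$. It first selects a mixture from $\mathcal D_n$ and
then runs it on the batch.

\subsubsection{Calibration of the thresholds}

Let $\tilde\mu$ be a solution of
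\begin{equation}
\label{eq:barrier}
\min_{\mu:\ \hat\Gamma(\mu)<b}\ \Big\{\hat R(\mu)+\beta\log\frac{b}{b-\hat\Gamma(\mu)}\Big\}.
\end{equation}
The barrier leaves part of the budget unspent. The next result shows that this reserve is
automatically proportional to the scale on which the cost fluctuates.

\begin{proposition}
\label{prop:barrier}
Problem \eqref{eq:barrier} has a solution. For any solution $\tilde\mu$, define $\theta>0$ by
$\hat\Gamma(\tilde\mu)=b-\beta\theta$, and let $Z=c_{\tau(X)}$ with $\tau\sim\tilde\mu$ and
$X$ drawn from $P_n$. Then
\begin{enumerate}
\item[(i)] $\hat R(\tilde\mu)\le\hat R(\nu)+\beta$ for every mixture $\nu$ with
$\hat\Gamma(\nu)\le b$;
\item[(ii)] $\EE Z^p\le p!\,\theta^{p-1}\min\{b,\theta\}$ for every integer $p\ge1$.
\end{enumerate}
The same statements hold with $P$ in place of $P_n$.
\end{proposition}

We next discard the heads that are rarely reached. Let $\hat m$ be the largest $\ell$ with
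$\hat S_\ell(\tilde\mu)>\beta$, or $\hat m=1$ if there is none. The selected mixture $\hat\mu$
is obtained by truncating every rule of $\tilde\mu$ at $\hat m$. Thus
\begin{equation}
\label{eq:trim}
\hat R(\hat\mu)\le\hat R(\tilde\mu)+\beta,\qquad
\beta<\hat S_\ell(\hat\mu)\le q_\ell\quad(2\le\ell\le\hat m).
\end{equation}
To pass from $P_n$ to $P$ we use the following uniform bounds.

\begin{proposition}
\label{prop:deviation}
Fix $2\le m\le M$ and $u\ge1$, and let $D=\sum_{\ell=2}^mq_\ell$. With probability at least
$1-e^{-u}$, every mixture $\mu$ of rules with $t_m=-\infty$ satisfies the following, where
$A=1+\Gamma(\mu)/b$:
\begin{equation}
\label{eq:devG}
|G(\mu)-\hat G(\mu)|\lesssim A\Big(\sqrt{\frac{D+qu}{n}}+\frac un\Big),
\end{equation}
and, for all $2\le\ell\le m$ and all $H\ge\max\{u,D/q_\ell\}$,
\begin{equation}
\label{eq:devS}
|S_\ell(\mu)-\hat S_\ell(\mu)|\lesssim
\sqrt{\frac{AHS_\ell(\mu)}{n}}+\frac{AH}{n}+\frac{D}{\sqrt{q_\ell Hn}}.
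\end{equation}
\end{proposition}

\subsubsection{Classification of a batch}

Define a pivot head $\ell_0$ as follows. If some $q_\ell$ lies in $[1/4,1/2]$, let
$\ell_0=M$. Otherwise let $\ell_0$ be the last head with $c_{\ell_0}<2b$. A mixture $\mu$ is
run on the batch in three steps.
\begin{enumerate}
\item Compute head $1$ on every instance, and draw $\tau_1,\dots,\tau_T$ independently from
$\mu$.
\item For $i=1,\dots,T$, advance $X_i$ until $\tau_i$ exits or head $\ell_0$ is reached.
\item For $i=1,\dots,T$, if $\tau_i$ has not exited, advance $X_i$ until it does.
\end{enumerate}
The whole computation halts as soon as evaluating the next head would exceed the budget. Each
instance is labeled by the last head computed on it. We call instance $i$
\emph{interrupted} if this head differs from $\tau_i(X_i)$.

\begin{proposition}
\label{prop:batch}
Let $\beta>0$ satisfy $\kappa_T\le\beta<q/4$. Let $\mu$ be a mixture whose rules use only head
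$1$ and heads with $q_\ell>\beta$. Suppose that, under $P$, its cost $Z=c_{\tau(X)}$ satisfies
\[
\EE Z\le b(1+U)-\Delta,\qquad \EE Z^2\le12\,b\Delta/\beta
\]
for some $U\ge0$ and $\Delta>0$. Then the expected fraction of interrupted instances is
$\lesssim\beta+qU$.
\end{proposition}

\subsubsection{Oracle inequality and optimality}

Let $\cA_\beta$ be the procedure that runs $\hat\mu$ in this way. It is admissible by
construction.

\begin{theorem}
\label{thm:upper}
There are universal constants $C_0$ and $C$ such that the following holds whenever
$\beta\ge C_0\rho_n+\kappa_T$. For every $u\ge1$, with probability at least $1-3e^{-u}$,
\[
\cR(\cA_\beta)\le R^*+C\Big(\beta+\frac{qu}{n\beta}\Big).
\]
Moreover $\EE\,\cR(\cA_\beta)\le R^*+C\beta$. In particular, the choice
$\beta=C_0\rho_n+\kappa_T$ gives
\[
\EE\,\cR(\cA_\beta)-R^*\lesssim\rho_n+\kappa_T .
\]
\end{theorem}

This choice of $\beta$ depends only on the costs, the budget, $n$ and $T$. The resulting
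remainder has the best possible order for all values of these quantities.

\begin{theorem}
\label{thm:lower}
Fix $M\ge2$, costs $B^1<\dots<B^M$, a budget $\bar B>B^1$, and $n,T\ge1$. There exist heads
and scores such that every admissible procedure $\cA$ satisfies
\[
\sup_P\big\{\EE\,\cR(\cA)-R^*\big\}\ge\frac{\rho_n+\kappa_T}{25},
\]
where the supremum is over distributions under which the scores have no atoms.
\end{theorem}

Competing with a single head can be cheaper than competing with all threshold rules. One
procedure achieves both guarantees.

\begin{corollary}
\label{cor:prior}
For every probability vector $\pi$ on $[M]$ with positive entries, there is an admissible
procedure $\cA$ such that, for a universal constant $C$,
\[
\EE\,\cR(\cA)\le\min\bigg\{R^*+C(\rho_n+\kappa_T),\ \
\min_{\ell:\,B^\ell\le\bar B}\Big[R(g^\ell)+\sqrt{\frac{2\log(1/\pi^\ell)}{n}}\Big]
+\frac{C}{\sqrt n}\bigg\}.
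\]
\end{corollary}

For every $\gamma>0$, the square root is at most $\gamma\log(1/\pi^\ell)+1/(2\gamma n)$. The
second bound thus has the form \eqref{eq:source}, at all temperatures at once, with sampling
terms added. A term of order $n^{-1/2}$ is necessary: when $M=2$ and $\bar B\ge B^2$, the
oracle in the proof of Theorem~\ref{thm:lower} is a single head and $\rho_n=n^{-1/2}$.

\section{Comparison with existing guarantees}
\label{sec:comparison}

\subsection{General costs}

Since $q_\ell\le\min\{1,\bar B/B^\ell\}$, we always have
\[
\rho_n\le\sqrt{\frac1n\min\Big\{M-1,\ \bar B\sum_{\ell=1}^M\frac1{B^\ell}\Big\}},
\qquad
\kappa_T\le\frac1{2\sqrt T}+\frac1T .
\]
The sum $\sum_\ell1/B^\ell$ is the normalizing constant of the prior of \citet{valade}.
Neither bound grows with the cost of the most expensive head.

\subsection{Equally spaced heads}

Let $B^\ell=\ell$ and $1\le b\le\min\{n,(M-1)/2\}$. Some $q_\ell$ lies in $[1/4,1/2]$, so
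$\kappa_T\asymp T^{-1/2}$. For $\rho<1$, the sum in \eqref{eq:rho} is of order
$b\log(e\min\{M/b,1/\rho\})$. Hence $(b/n)^{1/2}\lesssim\rho_n\lesssim(b/n)^{1/4}$, and
$\log(e/\rho_n)\asymp\log(en/b)$. The minimax remainder is therefore of order
\[
\sqrt{\frac bn\,\log\frac{e\min\{M,n\}}{b}}+\frac1{\sqrt T}.
\]
At a fixed budget, tuning all $M-1$ thresholds costs a factor of order
$\sqrt{\log(e\min\{M,n\})}$. Counting threshold vectors, as \citet{valkanas} do under their
per-query constraint, gives a factor of order at least $\sqrt M$.

\subsection{One auxiliary head}

For $M=2$ and $q\le1/2$, the minimax remainder is of order
$\min\{q,\sqrt{q/\min\{n,T\}}\}$. The benchmark in \eqref{eq:source} is then $R(g^1)$. It can
exceed $R^*$ by $q$, however large $n$ and $T$ are.

\section{Conclusion}

We have determined, up to universal constants, the minimax excess risk of budgeted batch
classification relative to the best mixture of threshold rules. It is the sum of a
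calibration term $\rho_n$ and a term $\kappa_T$ due to the hard budget.

The result is statistical. We have not optimized the constants or run experiments, and the
oracle is restricted to thresholds on the given scores. Problem \eqref{eq:barrier} can be
solved by listing at most $(n+1)^{M-1}$ rules and taking a convex hull in the plane. This is
polynomial only for fixed $M$, and a related threshold problem is NP-hard \citep{ciocan}. We
do not know whether the same rate can be attained in time polynomial in $M$.

\appendix

\section{Proofs}
\label{app:proofs}

We use Bernstein's inequality in the following form \citep[Theorem~2.10]{blm}. If
$P|f|^p\le\frac{p!}{2}vc^{p-2}$ for all integers $p\ge2$, then for every $x>0$, with
probability at least $1-e^{-x}$,
\begin{equation}
\label{eq:bernstein}
(P_n-P)f\le\sqrt{2vx/n}+cx/n .
\end{equation}
If $|f|\le c$, one may take $v=Pf^2$. For a map $\tau:\mathcal X\to[M]$, we write
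\[
f_\tau(x,y)=\one{g^{\tau(x)}(x)\ne y}-\one{g^1(x)\ne y},
\qquad\text{so that}\qquad |f_\tau|\le\one{\tau\ge2}.
\]

\subsection{Proof of Proposition~\ref{prop:barrier}}

The pairs (risk, cost) of threshold rules form a compact subset of the plane. Under $P_n$
this set is finite. Under $P$ it is a continuous image of $[-\infty,\infty]^{M-1}$, because
the scores have no atoms. Mixtures give its convex hull, which is also compact. The objective
is finite at $\tau\equiv1$ and tends to infinity as the cost increases to $b$, so a minimizer
exists.

The rest of the proof is the same for $P_n$ and $P$, and we omit hats. The derivative of the
objective along the segment from $\tilde\mu$ to any mixture $\nu$ is nonnegative at
$\tilde\mu$. That is,
\begin{equation}
\label{eq:foc}
R(\tilde\mu)-R(\nu)\le\frac{\Gamma(\nu)-\Gamma(\tilde\mu)}{\theta}.
\end{equation}
If $\Gamma(\nu)\le b$, the right-hand side is at most $\beta$. This proves (i).

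Now let $\nu$ be the truncation of $\tilde\mu$ at $\ell$. Then
$R(\nu)-R(\tilde\mu)\le\PP(Z>c_\ell)$ and
$\Gamma(\tilde\mu)-\Gamma(\nu)=\EE(Z-c_\ell)_+$. So \eqref{eq:foc} gives
\begin{equation}
\label{eq:mrl}
\EE(Z-x)_+\le\theta\,\PP(Z>x)
\end{equation}
at $x=c_\ell$. On $[c_\ell,c_{\ell+1})$ the left-hand side is nonincreasing and the
right-hand side is constant, and both vanish for $x\ge c_M$. Hence \eqref{eq:mrl} holds for
all $x\ge0$. Taking $x=0$ gives $\EE Z\le\theta$, and we also have $\EE Z\le b$. Multiplying
\eqref{eq:mrl} by $px^{p-1}$ and integrating gives $\EE Z^{p+1}\le(p+1)\theta\,\EE Z^p$ for
$p\ge1$. Statement (ii) follows by induction. \qed

\subsection{Proof of Proposition~\ref{prop:deviation}}

We begin with a chaining lemma.

\begin{lemma}
\label{lem:chain}
For each $k\ge0$, let $\mathcal F_k$ be a deterministic set of at most $\exp(8\cdot2^k)$
pairs $(f,E)$, where $f$ is a function with values in $[-1,1]$ and $E$ is an event. Let
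$v\ge1$. With probability at least $1-e^{-2v}$ the following holds. Suppose that $|f|\le1$,
that $2^{k_1}\ge v$, and that for each $k\ge k_1$ there is $(f_k,E_k)\in\mathcal F_k$ with
$f=f_k$ outside $E_k$. Then
\[
|(P_n-P)f|\lesssim\sqrt{\frac{2^{k_1}Pf_{k_1}^2}{n}}+\frac{2^{k_1}}{n}
+\sum_{k\ge k_1}\sqrt{\frac{2^kP(E_k)}{n}} .
\]
\end{lemma}

\begin{proof}
For each $k$ with $2^k\ge v$, consider the functions $f$ and $\mathbf 1_E$ with
$(f,E)\in\mathcal F_k$, and, if $k\ge1$, the differences $f-f'$ with
$(f',E')\in\mathcal F_{k-1}$. There are at most $3\exp(12\cdot2^k)$ of them. Apply
\eqref{eq:bernstein} to each of them and to its negative, with $x=20\cdot2^k$. Outside an
event of probability at most $\sum_{k:2^k\ge v}6\exp(-8\cdot2^k)\le e^{-2v}$, each such
function $\varphi$ at level $k$ satisfies
\[
|(P_n-P)\varphi|\lesssim\sqrt{2^kP\varphi^2/n}+2^k/n .
\]
Let $k_2$ be the first $k\ge k_1$ with $P(E_k)\le2^k/n$, and write
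\[
f=f_{k_1}+\sum_{k_1<k\le k_2}(f_k-f_{k-1})+(f-f_{k_2}).
\]
We have $P(f_k-f_{k-1})^2\le4P(E_k)+4P(E_{k-1})$ and
$|(P_n-P)(f-f_{k_2})|\le2(P_n+P)(E_{k_2})\lesssim2^{k_2}/n$. Summing gives the claim with
$2^{k_2}/n$ in place of $2^{k_1}/n$. If $k_2>k_1$, then $2^{k_2-1}/n<P(E_{k_2-1})$. Hence
$2^{k_2}/n\le2\sqrt{2^{k_2-1}P(E_{k_2-1})/n}$, which is twice a term of the series.
\end{proof}

\paragraph{Step 1: blocks of heads.}
Fix an integer $a\ge1$. Let $\mathcal T_a$ be the set of threshold rules with $t_m=-\infty$
and $\Gamma(\tau)\le ab$. Such rules satisfy $S_\ell(\tau)\le aq_\ell$. Group the heads into
the blocks $I_0=\{1\}$ and $I_j=\{2^{j-1}+1,\dots,2^j\}$ for $j\ge1$. For
$\tau\in\mathcal T_a$, put $\sigma_0=aq$ and $\sigma_j=P(\tau>2^{j-1})$ for $j\ge1$. We claim
that
\begin{equation}
\label{eq:sigma}
\max_{j\ge0}2^j\sigma_j\le4aD,\qquad\sum_{j\ge0}\sqrt{2^j\sigma_j}\lesssim\sqrt{aD}.
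\end{equation}
The term $j=0$ is covered by $q\le D$. Let $j$ range over the integers $j\ge1$ with
$2^{j-1}<m$, since the remaining $\sigma_j$ vanish, and put $w_j=q_{2^{j-1}+1}$. The sequence
$(q_\ell)$ is nonincreasing, so Cauchy condensation gives $\sum_j2^jw_j\le4D$. As
$\sigma_j\le aw_j$, the first claim follows. Next let $p_j=P(\tau\in I_j)$. For
$\ell\in I_j$ we have $1/w_j\le1/q_\ell\le1+c_\ell/b$, so $\sum_jp_j/w_j\le2a$. Using
$\sqrt{\sigma_j}\le\sum_{i\ge j}\sqrt{p_i}$ and the Cauchy--Schwarz inequality,
\[
\sum_{j\ge1}\sqrt{2^j\sigma_j}\lesssim\sum_j\sqrt{2^jp_j}
\le\Big(\sum_j2^jw_j\Big)^{1/2}\Big(\sum_j\frac{p_j}{w_j}\Big)^{1/2}\le\sqrt{8aD}.
\]

\paragraph{Step 2: rounding a rule.}
Fix $k\ge0$ and $\tau\in\mathcal T_a$ with thresholds $(t_\ell)$. We round the thresholds one
at a time, each on a quantile grid for the instances that survive the thresholds already
rounded. Let $N_j=2^j4^{k-j}$ for $j\le k$, and start from $V_1=\mathcal X$. For
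$\ell=1,\dots,2^k$, with $\ell\in I_j$, use the mesh
\[
\eta_0=aq/N_0,\qquad\eta_j=P(V_{2^{j-1}+1})/N_j\quad(j\ge1).
\]
The function $F_\ell(t)=P(V_\ell\cap\{s^\ell<t\})$ is continuous and nondecreasing on
$[-\infty,\infty]$. Define
\begin{gather*}
i_\ell=\lfloor F_\ell(t_\ell)/\eta_j\rfloor,\quad
t_\ell^-=\min\{t:F_\ell(t)\ge i_\ell\eta_j\},\quad
t_\ell^+=\max\{t:F_\ell(t)\le(i_\ell+1)\eta_j\},\\
V_{\ell+1}=V_\ell\cap\{s^\ell<t_\ell^-\},\qquad
W_\ell=V_\ell\cap\{t_\ell^-\le s^\ell<t_\ell^+\}.
\end{gather*}
Then $t_\ell^-\le t_\ell\le t_\ell^+$, $P(V_{\ell+1})=i_\ell\eta_j$ and $P(W_\ell)\le\eta_j$.
If $i_\ell=0$, then $t_\ell^-=-\infty$ and $V_{\ell+1}=\emptyset$. In that case we stop, and
take all later integers to be zero and all later sets to be empty. This happens at $\ell=m$
at the latest, and it ensures that every mesh we use is positive.

Let $\tau_k(x)=\max\{\ell\le2^k+1:x\in V_\ell\}$. Since $V_\ell\subset\{\tau\ge\ell\}$, we
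have $\tau_k\le\tau$. The construction also gives
\begin{equation}
\label{eq:slabs}
\{\tau_k=\ell<\tau\}\subset W_\ell\quad(\ell\le2^k),\qquad
\sum_{\ell\in I_j}P(W_\ell)\le2^j\eta_j\le4^{j-k}\sigma_j\quad(j\le k).
\end{equation}

\paragraph{Step 3: counting.}
Given $P$, $a$ and $k$, the integers $(i_\ell)$ determine all the sets $V_\ell$ and $W_\ell$,
by induction on $\ell$. Within block $I_j$ they form a nonincreasing sequence, because
$F_{\ell+1}\le P(V_{\ell+1})=i_\ell\eta_j$. They lie in $\{0,\dots,N_j\}$; for $j=0$ this
holds because $F_1(t_1)=S_2(\tau)\le aq$. The number of possible sequences is thus at most
\[
\prod_{j=0}^k\binom{N_j+2^j}{2^j}\le\prod_{j=0}^k\big(2e\,4^{k-j}\big)^{2^j}
\le\exp(7\cdot2^k).
\]
For each sequence that occurs, put into $\mathcal F_k$ the $2^k+1$ pairs
\[
\big(f_{\tau_k},\ W_1\cup\dots\cup W_{2^k}\cup V_{2^k+1}\big)
\qquad\text{and}\qquad
\big(\mathbf 1_{V_\ell},\ W_1\cup\dots\cup W_{\ell-1}\big),\quad2\le\ell\le2^k+1 .
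\]
Then $|\mathcal F_k|\le\exp(8\cdot2^k)$. Apply Lemma~\ref{lem:chain} with $v=au$. Since
$\sum_{a\ge1}e^{-2au}\le e^{-u}$, its conclusion holds for all $a$ simultaneously with
probability at least $1-e^{-u}$. We work on this event.

\paragraph{Step 4: the risk.}
By \eqref{eq:slabs}, $f_\tau=f_{\tau_k}$ outside the event $E_k$ of the first pair. As
$P(V_{2^k+1})\le\sigma_{k+1}$, we have $P(E_k)\le\sum_{j\le k+1}4^{j-k}\sigma_j$. Exchanging
the sums and using \eqref{eq:sigma},
\[
\sum_{k\ge0}\sqrt{2^kP(E_k)}\le\sum_{j\ge0}2^j\sqrt{\sigma_j}\sum_{k\ge j-1}2^{-k/2}
\lesssim\sqrt{aD}.
\]
Choose $k_1$ with $au\le2^{k_1}<2au$. Since $Pf_{\tau_{k_1}}^2\le S_2(\tau)\le aq$, the lemma
gives \eqref{eq:devG} for $\tau$, with $a$ in place of $A$.

\paragraph{Step 5: the probabilities $S_\ell$.}
Choose $k_1$ with $aH\le2^{k_1}<2aH$. Then $2^{k_1}\ge au$ and
$2^{k_1}\ge D/q_\ell\ge\ell-1$. For $k\ge k_1$, the functions $\one{\tau\ge\ell}$ and
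$\mathbf 1_{V_\ell}$ agree outside $E_k=W_1\cup\dots\cup W_{\ell-1}$, and
$P(V_\ell)\le S_\ell(\tau)$. Let $I_J$ be the block containing $\ell-1$, so that
$2^J\le2(\ell-1)$. By \eqref{eq:sigma} and \eqref{eq:slabs},
\[
P(E_k)\le\sum_{j\le J}4^{j-k}\sigma_j\le16\,aD(\ell-1)4^{-k}
\le\frac{16\,aD^2}{q_\ell}\,4^{-k}.
\]
Hence $\sum_{k\ge k_1}\sqrt{2^kP(E_k)/n}\lesssim D/\sqrt{q_\ell Hn}$. The lemma gives
\eqref{eq:devS} for $\tau$, with $a$ in place of $A$.

\paragraph{Step 6: mixtures.}
A rule with $t_m=-\infty$ belongs to $\mathcal T_a$ for $a=\lfloor1+\Gamma(\tau)/b\rfloor$.
This proves both bounds for single rules. The differences to be bounded are linear in $\mu$,
as are $A$ and $S_\ell$. The right-hand sides are concave in $(A,S_\ell)$. Jensen's
inequality therefore extends the bounds to mixtures. \qed

\subsection{Proof of Proposition~\ref{prop:batch}}

\begin{lemma}
\label{lem:fifo}
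Let $Z_1,\dots,Z_T\ge0$ be i.i.d.\ with $\EE Z_1\le b(1+U)-\Delta$, where $U\ge0$ and
$\Delta>0$. Then
\[
\sum_{i=1}^T\PP(Z_1+\dots+Z_i>Tb)\le TU+2+\frac{\operatorname{Var}Z_1}{b\Delta}.
\]
\end{lemma}

\begin{proof}
Put $b'=b(1+U)$ and $T'=T/(1+U)$, so that $Tb=T'b'$. At most $T-T'+2\le TU+2$ indices exceed
$T'-1$. For the others, Chebyshev's inequality bounds the $i$th probability by $\psi(i)$,
where
\[
\psi(x)=\frac{T'\operatorname{Var}Z_1}{\big(T'b'-x(b'-\Delta)\big)^2}.
\]
Since $b'-\Delta\ge0$, the function $\psi$ is nondecreasing on $[0,T']$. These terms
therefore sum to at most $\int_0^{T'}\psi=\operatorname{Var}Z_1/(b'\Delta)$.
\end{proof}

Because $\kappa_T\le\beta$, definition \eqref{eq:kappa} shows that
\begin{equation}
\label{eq:usekappa}
\beta<q_\ell<1\quad\Longrightarrow\quad1\le\beta T\ \text{ and }\
q_\ell(1-q_\ell)\le\beta^2T .
\end{equation}
Let $Z_i=c_{\tau_i(X_i)}$. Instance $i$ requests the amount $Z_i'=\min\{Z_i,c_{\ell_0}\}$ in
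the first pass. If $Z_i>c_{\ell_0}$, it requests $Z_i-c_{\ell_0}$ in the second pass. List
all requests in their order of service. Call a request \emph{late} if the total up to and
including it exceeds $Tb$. Every interrupted instance has a late request, so it suffices to
count these.

Suppose first that some $q_\ell$ lies in $[1/4,1/2]$. Then there is only one pass, and
$\beta<1/4\le q_\ell\le q$. By \eqref{eq:usekappa}, $1\le\beta T$ and
$1/\beta\le16\beta T/3$. Lemma~\ref{lem:fifo} bounds the expected number of late requests by
$TU+2+12/\beta\le T(4qU+66\beta)$. From now on, suppose that no $q_\ell$ lies in
$[1/4,1/2]$.

\paragraph{First pass.}
If $c_{\ell_0}\le b$, no request of this pass is late. Otherwise $1/2<q_{\ell_0}<1$, so
$q>1/2$, and \eqref{eq:usekappa} gives $1\le\beta T$ and
$c_{\ell_0}-b=c_{\ell_0}(1-q_{\ell_0})\le4b\beta^2T$. Put
$\Delta'=b(1+U+\beta)-\EE Z_1'$, which is at least $\beta b$. Since
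$0\le Z_1'\le c_{\ell_0}<2b$,
\[
\operatorname{Var}Z_1'\le\EE Z_1'\,(c_{\ell_0}-\EE Z_1')\le2b\,(4b\beta^2T+\Delta').
\]
Apply Lemma~\ref{lem:fifo} to $(Z_i')$ with $U+\beta$ and $\Delta'$. The expected number of
late requests is at most $T(U+\beta)+4+8\beta T\le T(2qU+13\beta)$.

\paragraph{Second pass.}
This pass is empty unless the rules of $\mu$ reach head $\ell_0+1$. In that case
$p=q_{\ell_0+1}$ lies in $(\beta,1/4)$, and \eqref{eq:usekappa} gives $1\le\beta T$ and
$p\le4\beta^2T/3$. Also $c_{\ell_0+1}=b/p>2c_{\ell_0}$, so each request of this pass is at
least $b/(2p)$. If $N$ of them are late, then
\[
(N-1)\frac{b}{2p}\le\Big(\sum_iZ_i-Tb\Big)_+\le TbU+(W-T\Delta)_+,
\qquad W=\sum_i(Z_i-\EE Z_i).
\]
Since $(w-d)_+\le w^2/(4d)$ for $d>0$, we have
$\EE(W-T\Delta)_+\le\EE Z^2/(4\Delta)\le3b/\beta$. Therefore
$\EE N\le1+2pTU+6p/\beta\le T(2qU+9\beta)$. Adding the two passes completes the proof. \qed

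\subsection{Proof of Theorem~\ref{thm:upper}}

We take $C_0\ge4$, to be fixed below, and put $r=\beta/C_0\ge\rho_n$ and
$\epsilon=\beta+qu/(n\beta)$. We show that, for a universal constant $C_1\ge8$ and every
$u\ge1$,
\begin{align}
\cR(\cA_\beta)-R(g^1)&\le\hat G(\hat\mu)+C_1\epsilon
&&\text{with probability at least }1-e^{-u},\label{eq:I}\\
\hat G(\hat\mu)&\le R^*-R(g^1)+C_1\epsilon
&&\text{with probability at least }1-2e^{-u}.\label{eq:II}
\end{align}
Together these give the first assertion.

A mixture with $\Gamma(\mu)\le b$ has $|G(\mu)|\le S_2(\mu)\le q$, and the same holds with
hats. An admissible procedure sends at most $Tq$ instances beyond head $1$. So the three
quantities $\cR(\cA_\beta)-R(g^1)$, $\hat G(\hat\mu)$ and $R^*-R(g^1)$ lie in $[-q,q]$. If
$\beta\ge q/4$ or $u>nr$, then $\epsilon\ge q/C_0$, and \eqref{eq:I} and \eqref{eq:II} hold
surely once $C_1\ge2C_0$. We therefore assume that $\beta<q/4$ and $u\le nr$.

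Let $m\ge2$ be the last head with $q_m>\beta$. Since $\beta\ge r\ge\rho_n$,
\begin{equation}
\label{eq:D}
q\le D:=\sum_{\ell=2}^mq_\ell\le n\rho_n^2\le nr^2 .
\end{equation}
By \eqref{eq:trim}, $\hat m\le m$. In Steps 1 to 3 we work on the event of
Proposition~\ref{prop:deviation}. The symbols $S_\ell$, $\hat S_\ell$ and $A$ refer to
$\hat\mu$, the index $\ell$ ranges over $2,\dots,\hat m$, and $\theta$ is as in
Proposition~\ref{prop:barrier}. We use the identity
$\Gamma(\hat\mu)=\sum_\ell(c_\ell-c_{\ell-1})S_\ell$ and its empirical version.

\paragraph{Step 1: comparison of the tails.}
We may take $H=nr$ in \eqref{eq:devS}, because $u\le nr$ and $D/q_\ell\le nr^2/\beta\le nr$.
This gives $S_\ell-\hat S_\ell\lesssim\sqrt{ArS_\ell}+Ar$. Hence, for a constant $C_2$ that
does not depend on $C_0$,
\[
S_\ell\le2\hat S_\ell+C_2Ar\le(2+C_2A/C_0)\,\hat S_\ell ,
\]
where we used $\hat S_\ell>\beta$. Summing with weights $c_\ell-c_{\ell-1}$ gives
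$A\le3+C_2A/C_0$. If $C_0\ge4C_2$, we conclude that
\begin{equation}
\label{eq:tails}
A\le4,\qquad S_\ell\le3\hat S_\ell .
\end{equation}
Truncation only lowers the cost. So \eqref{eq:tails} and Proposition~\ref{prop:barrier}(ii)
show that the cost $Z$ of $\hat\mu$ under $P$ satisfies $\EE Z^2\le6b\theta$.

\paragraph{Step 2: the mean cost.}
Now take $H=u+D/(q_\ell\hat S_\ell)^{1/2}$. This is allowed because $\hat S_\ell\le q_\ell$
and \eqref{eq:devS} holds for all $H$ simultaneously. We have
$H\le nr+nr^2/\beta\le2n\hat S_\ell$, so $H/n\lesssim(H\hat S_\ell/n)^{1/2}$. Using
\eqref{eq:D} and \eqref{eq:tails}, we obtain
\[
S_\ell-\hat S_\ell\lesssim\sqrt{u\hat S_\ell/n}+r\,(\hat S_\ell/q_\ell)^{1/4}.
\]
Apply Markov's inequality and Proposition~\ref{prop:barrier}(ii) with $p=1,3$, and then with
$p=8$ if $c_\ell\le b$ and $p=9$ otherwise. This gives
\[
\hat S_\ell^{1/2}\lesssim\sqrt{b/c_\ell}\,\min\{1,\theta/c_\ell\},\qquad
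(\hat S_\ell/q_\ell)^{1/4}\lesssim\min\{1,\theta^2/c_\ell^2\}.
\]
The right-hand sides are nonincreasing functions of $c_\ell$. Their integrals over
$(0,\infty)$ are $4\sqrt{b\theta}$ and $2\theta$. Summing with weights $c_\ell-c_{\ell-1}$, we
get, for a constant $C_3$ that does not depend on $C_0$,
\[
\Gamma(\hat\mu)\le b-\beta\theta+C_3\Big(\sqrt{ub\theta/n}+r\theta\Big).
\]
Fix $C_0=\max\{4,4C_2,4C_3\}$. Then $C_3r\theta\le\beta\theta/4$, and
$C_3\sqrt{ub\theta/n}\le\beta\theta/4+C_3^2bu/(n\beta)$. Hence
\[
\Gamma(\hat\mu)\le b(1+U)-\Delta,\qquad U=\frac{C_3^2u}{n\beta},\qquad
\Delta=\frac{\beta\theta}{2}.
\]

\paragraph{Step 3: proof of \eqref{eq:I}.}
By Step 1, $\EE Z^2\le12b\Delta/\beta$. Proposition~\ref{prop:batch} thus applies to
$\hat\mu$, conditionally on $\mathcal D_n$. An instance that is not interrupted is labeled by
its rule, so $\cR(\cA_\beta)-R(\hat\mu)\lesssim\beta+qU\lesssim\epsilon$. By \eqref{eq:devG}
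and $A\le4$, we also have $G(\hat\mu)-\hat G(\hat\mu)\lesssim r+\sqrt{qu/n}\lesssim\epsilon$.
Adding these bounds proves \eqref{eq:I}.

\paragraph{Step 4: proof of \eqref{eq:II}.}
Let $\mu^*$ solve \eqref{eq:barrier} with $P$ in place of $P_n$, and write
$\Gamma(\mu^*)=b-\beta\theta^*$. This mixture is deterministic, and $R(\mu^*)\le R^*+\beta$ by
Proposition~\ref{prop:barrier}(i). By part (ii) and Jensen's inequality, the function
$x\mapsto\int c_{\tau(x)}\,d\mu^*(\tau)$ satisfies the hypothesis of \eqref{eq:bernstein}
with $v=2b\theta^*$ and $c=\theta^*$. The function $\int f_\tau\,d\mu^*(\tau)$ satisfies it
with $v=q$ and $c=1$. Recall that $u/n\le\beta/4$. With probability at least $1-2e^{-u}$, we
therefore have both
\[
\hat\Gamma(\mu^*)\le b-\beta\theta^*+2\sqrt{\frac{ub\theta^*}{n}}+\frac{u\theta^*}{n}
\le b(1+U'),\qquad U'=\frac{2u}{n\beta},
\]
and $\hat G(\mu^*)\le G(\mu^*)+\sqrt{2qu/n}+u/n\le G(\mu^*)+\epsilon$.

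Let $\nu$ follow $\mu^*$ with probability $1/(1+U')$ and exit at head $1$ otherwise. Then
$\hat\Gamma(\nu)\le b$, so $|\hat G(\nu)|\le q$, and
\[
\hat G(\nu)=\hat G(\mu^*)-U'\hat G(\nu)\le\hat G(\mu^*)+qU'.
\]
Proposition~\ref{prop:barrier}(i) and \eqref{eq:trim} give
$\hat G(\hat\mu)\le\hat G(\nu)+2\beta$. Combining these inequalities proves \eqref{eq:II}.

\paragraph{Step 5: expectations.}
Let $\xi_0=\big(\cR(\cA_\beta)-R(g^1)-\hat G(\hat\mu)-C_1\beta\big)_+$. We claim that
\begin{equation}
\label{eq:expect}
\EE\,\xi_0\lesssim\min\{\beta,n^{-1/2}\},\qquad
\EE\,\hat G(\hat\mu)-\big(R^*-R(g^1)\big)\lesssim\beta .
\end{equation}
If $\beta\ge q/4$, then $2q\le8\beta$, so $\xi_0=0$ and the second bound is immediate. If
$\beta<q/4$, then \eqref{eq:D} gives $q/(n\beta)\le\sqrt{q/n}\le\min\{\beta,n^{-1/2}\}$. Both
bounds then follow by integrating \eqref{eq:I} and \eqref{eq:II} over $u\ge1$. Finally,
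\eqref{eq:expect} implies $\EE\,\cR(\cA_\beta)-R^*\lesssim\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We give two constructions, with lower bounds $\rho_n/14$ and $\kappa_T/11$. The larger of
these is at least $(\rho_n+\kappa_T)/25$.

\paragraph{The term $\rho_n$.}
Let $\mathcal L=\{\ell\ge2:q_\ell\ge\rho_n\}$ and $D=\sum_{\ell\in\mathcal L}q_\ell$. The
inequality in \eqref{eq:rho} fails for $\rho<\rho_n$. Letting $\rho$ increase to $\rho_n$
gives $D\ge n\rho_n^2$. Put $p_\ell=q_\ell^2/D$ for $\ell\in\mathcal L$. Then
$\sum_{\mathcal L}p_\ell/q_\ell=1$, so that
\[
\sum_{\mathcal L}p_\ell\le1,\qquad\sum_{\mathcal L}p_\ell c_\ell\le b .
\]
Let $X$ be uniform on the cell $(\ell-1,\ell]$ with probability $p_\ell$, for
$\ell\in\mathcal L$, and uniform on $(0,1]$ with the remaining probability. Let
$s^\ell(x)=-x$ for all $\ell$. Let $g^\ell\equiv1$ for odd $\ell$ and $g^\ell\equiv2$ for even
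$\ell$. For $\omega\in\{1,2\}^{\mathcal L}$, define $P_\omega$ by setting $Y=1$ on $(0,1]$
and, on cell $\ell\in\mathcal L$, letting $Y\in\{1,2\}$ with
\[
P_\omega(Y=\omega_\ell\mid X)=\frac{1+\gamma_\ell}{2},\qquad
\gamma_\ell=\frac12\min\big\{1,(np_\ell)^{-1/2}\big\}.
\]
For $\ell\in\mathcal L$, let $e_\ell\in\{\ell-1,\ell\}$ be the head that predicts
$\omega_\ell$. For the other $\ell\in[M]$, let $e_\ell=\ell$. The sequence $(e_\ell)$ is
nondecreasing. Hence the thresholds $t_j=-\max\{\ell:e_\ell\le j\}$, $j<M$, make cell $\ell$
exit at head $e_\ell$. This rule has cost at most $b$ and is a Bayes classifier. So $R^*$ is
the Bayes risk, and
\[
\EE\,\cR(\cA)-R^*=\frac1T\sum_{i=1}^T\sum_{\ell\in\mathcal L}p_\ell\gamma_\ell\,
\PP\big(g^{\ell_i}(X_i)\ne\omega_\ell\mid X_i\in(\ell-1,\ell]\big).
\]
If $\omega$ and $\omega'$ differ only at $\ell$, the Kullback--Leibler divergence between the
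two laws of $\mathcal D_n$ is
\[
np_\ell\gamma_\ell\log\frac{1+\gamma_\ell}{1-\gamma_\ell}\le4np_\ell\gamma_\ell^2\le1 .
\]
By Pinsker's inequality, their total variation distance is at most $2^{-1/2}$. The law of the
batch features does not depend on $\omega$. Averaged over a uniform $\omega$, each conditional
probability above is therefore at least $(1-2^{-1/2})/2\ge1/7$. For some $\omega$, the excess
risk is thus at least
\[
\frac1{14}\sum_{\mathcal L}\min\Big\{p_\ell,\sqrt{\frac{p_\ell}{n}}\Big\}
=\frac1{14}\sum_{\mathcal L}\frac{q_\ell}{D}\min\Big\{q_\ell,\sqrt{\frac Dn}\Big\}
\ge\frac{\rho_n}{14}.
\]

\paragraph{The term $\kappa_T$.}
Assume $\kappa_T>0$. Let $\ell$ attain the maximum in \eqref{eq:kappa}, and put
$p=q_\ell=b/c_\ell<1$. Let $X$ be uniform on $[0,1]$, let $Y=1$, and let every score equal
$x$. Let the heads $j<\ell$ be correct exactly when $x\ge p$, and let the heads $j\ge\ell$
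always be correct. The threshold rule that exits at head $1$ if $x\ge p$, and at head $\ell$
otherwise, has cost $b$ and makes no error. So $R^*=0$.

An admissible procedure sends at most $\lfloor Tp\rfloor$ instances to heads $j\ge\ell$. Its
expected number of errors is therefore at least $\Lambda=\EE(N-\lfloor Tp\rfloor)_+$, where
$N\sim\operatorname{Bin}(T,p)$. With $\sigma^2=Tp(1-p)$, it remains to show that
$\Lambda\ge\min\{Tp,\sigma+1\}/11$.
\begin{itemize}
\item If $Tp<1$, then $\Lambda=Tp$.
\item If $Tp\ge1>T(1-p)$, then $T\ge2$, $\lfloor Tp\rfloor=T-1$ and $\sigma<1$. So
$\Lambda=p^T\ge(1-1/T)^T\ge1/4\ge(\sigma+1)/8$.
\item Otherwise $\sigma^2\ge1/2$, and $W=N-Tp$ satisfies
$\EE W^4\le\sigma^2+3\sigma^4\le5\sigma^4$. By H\"older's inequality,
\[
\Lambda\ge\frac12\EE|W|\ge\frac{(\EE W^2)^{3/2}}{2(\EE W^4)^{1/2}}
\ge\frac{\sigma}{2\sqrt5}\ge\frac{\sigma+1}{11}.
\]
\end{itemize}
This completes the proof. \qed

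\subsection{Proof of Corollary~\ref{cor:prior}}

Take $\beta=C_0\rho_n+\kappa_T$. The candidates are $\cA_\beta$ and, for each $\ell$ with
$B^\ell\le\bar B$, the procedure that always uses head $\ell$. All of them are admissible.
Give $\cA_\beta$ the index $J_0=\hat G(\hat\mu)+C_1\beta$ and head $1$ the index $J_1=0$. Give
each affordable head $\ell\ge2$ the index
\[
J_\ell=\hat R(g^\ell)-\hat R(g^1)+\sqrt{2\log(1/\pi^\ell)/n}.
\]
Let $\cA$ run a candidate with the smallest index. Let $\xi_1$ be the maximum of
$(R(g^\ell)-R(g^1)-J_\ell)_+$ over the affordable heads. Then
\begin{equation}
\label{eq:select}
\cR(\cA)-R(g^1)\le\min_jJ_j+\xi_0+\xi_1 .
\end{equation}
If only head $1$ is affordable, then $\xi_1=0$. Otherwise $q=1$, so
$\beta\ge\rho_n\ge n^{-1/2}$, and Hoeffding's inequality gives
$\PP(\xi_1>y)\le\sum_\ell\pi^\ell e^{-ny^2/2}\le e^{-ny^2/2}$ for $y>0$. In both cases
$\EE\,\xi_1\lesssim\min\{\beta,n^{-1/2}\}$. Taking expectations in \eqref{eq:select}, and
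using $\EE\min_jJ_j\le\min_j\EE J_j$ together with \eqref{eq:expect}, gives both bounds. \qed

\end{document}
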